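\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\W{\mathcal{W}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\eps{\varepsilon}
\def\proj{\mathrm{Proj}_{\W}}
\def\env{\mathrm{env}_\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Gradient Complexity of Stable Learning with H\"older Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many gradients a convex learning algorithm must evaluate in order to be both accurate and stable. For losses with $\alpha$-H\"older continuous gradients, Wang, Lei, Ying and Zhang showed that stochastic gradient descent (SGD) on $n$ examples reaches excess risk and uniform argument stability $\tilde O(1/\sqrt n)$ in $O(n^{\frac{2-\alpha}{1+\alpha}}+n)$ steps, which is linear for $\alpha\ge1/2$. For every $\alpha\in(0,1]$ and the standard notion of uniform argument stability in expectation, we prove that the optimal dimension-free complexity over all randomized first-order algorithms is
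\[
\tilde\Theta\Big(n^{\frac1{1+\alpha}+\frac{1-\alpha}{1+3\alpha}}+n\Big).
\]
Nearly linear complexity is therefore possible exactly when $\alpha\ge(\sqrt{17}-1)/8\approx0.39$. The upper bound comes from a new stable form of variance reduction, and it improves on the SGD bound polynomially for every $0<\alpha<1/2$. The lower bound makes no assumption on the form of the algorithm. It shows that, below the threshold, stable learning is polynomially more expensive than learning.
\end{abstract}

\section{Introduction}
A learning algorithm is stable if its output moves little when one training example is replaced. Stability is the main source of dimension-free generalization bounds in convex learning \cite{BE,SSSS,HRS}, and many differentially private algorithms calibrate their noise to it \cite{Wu,FKT,WLYZ}. This paper asks what stability costs in computation.

The setting is stochastic convex optimization. An algorithm receives an i.i.d.\ sample $S=(z_1,\dots,z_n)$, evaluates the convex losses $\ell(\cdot,z_i)$ and their gradients at points of its choice, and aims to minimize $\cR(w)=\E_z\ell(w,z)$ over the unit ball. One pass of SGD attains the optimal excess risk $O(1/\sqrt n)$ with $n$ gradients. At this accuracy, the best possible uniform argument stability (UAS) is also of order $1/\sqrt n$. Indeed, two distributions of linear losses with opposite minimizers can be coupled so that their samples differ in $O(\sqrt n)$ places; see \cite{CJY} for trade-offs of this kind.

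For smooth losses, SGD attains both rates with $O(n)$ gradients \cite{HRS}, and general reductions turn other methods into stable ones \cite{AK,VMR}. For Lipschitz losses, Bassily et al.\ \cite{BFGT} showed that SGD attains both in $O(n^2)$ steps and that their stability bound for SGD is tight. Lei and Ying \cite{LY}, for on-average stability, and Wang, Lei, Ying and Zhang \cite{WLYZ}, for UAS, connected the two cases through losses with $\alpha$-H\"older continuous gradients. By \cite[Theorem 7(b)]{WLYZ}, $T$ steps of SGD with step size $\eta$ have UAS $\tilde O(\sqrt T\eta^{1/(1-\alpha)}+T\eta/n)$. This leads to the complexity $O(n^{\frac{2-\alpha}{1+\alpha}}+n)$ and to the threshold $\alpha=1/2$ for linear complexity, which are central to that paper. These results concern one algorithm. They do not say whether the trade-off between smoothness and computation belongs to SGD or to the problem.

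We show that there is an intrinsic trade-off, and that it differs from the one found for SGD. Put
\begin{equation}\label{eq:kappa}
\kappa(\alpha)=\frac1{1+\alpha}+\frac{1-\alpha}{1+3\alpha}=\frac{2+3\alpha-\alpha^2}{(1+\alpha)(1+3\alpha)},\qquad \alpha_*=\frac{\sqrt{17}-1}{8}.
\end{equation}
Then $\kappa(\alpha)\le1$ if and only if $\alpha\ge\alpha_*$. We prove that, up to logarithmic factors, $n^{\kappa(\alpha)}+n$ queries are necessary and sufficient for excess risk and expected UAS of order $1/\sqrt n$. Table~\ref{tab} compares the bounds.

The closest lower bounds that we know of restrict the algorithm. They concern SGD and gradient descent \cite{BFGT}, full-batch methods \cite{ACKL}, or the reproducibility of linear-span methods on non-smooth losses under inexact oracles \cite{Ahn}. They also use gradients that jump by a constant, which is impossible when $\alpha>0$.

The two terms of $\kappa$ explain both proofs. Among nearly optimal points, the gradient of a typical H\"older smooth loss varies little. After variance reduction, only $n^{1/(1+\alpha)}$ examples have to be examined near the optimum. Each of them has to be resolved finely enough that a displacement of $1/\sqrt n$ is not amplified, and this takes $n^{(1-\alpha)/(1+3\alpha)}$ queries.

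\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|ccccc|}
\hline
\textbf{Reference}&\textbf{Loss}&\textbf{Method}&\textbf{Stability}&\textbf{Gradient complexity}&\textbf{Nearly linear}\\ \hline
\cite{HRS}&smooth&SGD&expectation&$O(n)$&yes\\
\cite{BFGT}&Lipschitz&SGD&high probability&$O(n^2)$&no\\
\cite{WLYZ}&$\alpha$-H\"older&SGD&high probability&$O(n^{\frac{2-\alpha}{1+\alpha}}+n)$&if $\alpha\ge1/2$\\ \hline
Theorem \ref{thm:upper}&$\alpha$-H\"older&Algorithm \ref{alg}&expectation&$\tilde O(n^{\kappa(\alpha)}+n)$&if $\alpha\ge\alpha_*$\\
Theorem \ref{thm:lower}&$\alpha$-H\"older&any&expectation&$\tilde\Omega(n^{\kappa(\alpha)}+n)$&only if $\alpha\ge\alpha_*$\\
Theorem \ref{thm:det}&$\alpha$-H\"older&proximal&worst case&$\tilde O(n^{\frac{2+\alpha}{1+3\alpha}}+n)$&if $\alpha\ge1/2$\\ \hline
\end{tabular}
\caption{Number of gradients for excess risk and UAS $\tilde O(1/\sqrt n)$, independently of the dimension.}\label{tab}
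\end{table}

\noindent\textbf{Organization of the Paper.} Section~\ref{sec:main} sets up the model and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists open questions. The Appendix proves the preliminary lemmas.

\section{Problem Formulation and Main Results}\label{sec:main}
\subsection{Preliminaries}
Let $\W$ be the Euclidean unit ball of $\R^d$. For $\alpha\in(0,1]$, let $\F_\alpha$ be the class of convex differentiable $f:\R^d\to\R$ with
\[
\|\nabla f(w)\|\le1,\qquad\|\nabla f(w)-\nabla f(w')\|\le2\|w-w'\|^\alpha\qquad\text{for all }w,w'.
\]
With this normalization, $\F_{\alpha'}\subseteq\F_\alpha$ for $\alpha'\ge\alpha$. We identify an example with its loss, so a dataset is $S=(f_1,\dots,f_n)\in\F_\alpha^n$. A \emph{query} $(w,i)\in\R^d\times[n]$ returns $f_i(w)$ and $\nabla f_i(w)$. An algorithm accesses $S$ only through queries and returns a point of $\W$. It may be randomized and adaptive, and its other computations are unrestricted. We write $S\simeq S'$ if the datasets differ in one position.

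\begin{definition}[Accuracy]
An algorithm $\A$ is \emph{$\eps$-accurate} if $\E\,\cR(\A(S))-\min_\W\cR\le\eps$ for every distribution $\mathcal D$ on $\F_\alpha$, where $S\sim\mathcal D^n$ and $\cR=\E_{f\sim\mathcal D}f$.
\end{definition}

\begin{definition}[UAS \cite{LLNT,BFGT}]\label{def:uas}
An algorithm $\A$ has \emph{UAS $\Delta$} if $\E\|\A(S)-\A(S')\|\le\Delta$ for all $S\simeq S'$. The expectation is over the internal randomness, which the two runs share.
\end{definition}

Throughout, $c$ and $C$ denote positive universal constants, and
\[
s=\frac{2\alpha}{1+\alpha},\qquad\text{so that}\qquad 1-\frac s2=\frac1{1+\alpha},\qquad\frac{1-s}{1+s}=\frac{1-\alpha}{1+3\alpha}.
\]
Let $D_f(v,w)=f(v)-f(w)-\ip{\nabla f(w)}{v-w}$. A function $\Psi$ is $\rho$-weakly convex if $\Psi+\frac\rho2\|\cdot\|^2$ is convex. Its Moreau envelope is $\env\Psi(w)=\min_y\{\Psi(y)+\|y-w\|^2/(2\mu)\}$. The first two lemmas below are standard. The third is a primal--dual version of the accelerated method for H\"older smooth functions \cite{Nes}.

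\begin{lemma}\label{lem:holder}
For $f\in\F_\alpha$ we have $D_f(v,w)\le2\|v-w\|^{1+\alpha}$ and
$\|\nabla f(v)-\nabla f(w)\|^2\le16\ip{\nabla f(v)-\nabla f(w)}{v-w}^s$.
\end{lemma}

\begin{lemma}\label{lem:env}
Let $\Psi$ be $G$-Lipschitz and $\rho$-weakly convex, and let $\mu\rho\le1/2$. Then $\env\Psi$ is $G$-Lipschitz and $2\rho$-weakly convex, and it has a $(1/\mu)$-Lipschitz gradient. The minimum defining $\env\Psi(w)$ is attained within distance $\mu G$ of $w$, and $\Psi-\mu G^2/2\le\env\Psi\le\Psi$.
\end{lemma}

\begin{lemma}\label{lem:prox}
Given $f\in\F_\alpha$, $y\in\R^d$ and $\mu,\nu>0$, a deterministic method making
\[
O\Big(\big(1+(\mu^{1+\alpha}/\nu^{1-\alpha})^{\frac1{1+3\alpha}}\big)\log(2+\mu/\nu)\Big)
\]
queries finds a point $v$ and an affine function $\underline f\le f$, with slope $g$ of norm at most one, such that
\begin{equation}\label{eq:prox}
f(v)-\underline f(v)+\frac1{2\mu}\|v-(y-\mu g)\|^2\le\nu .
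\end{equation}
Moreover, $g$ minimizes $f^*(g)-\ip yg+\frac\mu2\|g\|^2$ up to additive error $\nu$, where $f^*$ is the convex conjugate.
\end{lemma}

\subsection{Main Results}
\subsubsection{A Stable Algorithm with Variance Reduction}
Let $I\subseteq[n]$ and $m>0$. For a family of vectors $g=(g_i)_{i\in I}$, write $\bar g=\frac1m\sum_{i\in I}g_i$ and $\|g\|_m^2=\frac1m\sum_{i\in I}\|g_i\|^2$. Given $b\in\R^d$, centers $c=(c_i)_{i\in I}$ and $\lambda,\mu>0$, let $\mathrm{Step}(I,m,b,c,\lambda,\mu)$ be the solution $(w,g)$ of
\begin{equation}\label{eq:step}
g_i=\nabla f_i(v_i),\quad v_i=w+\mu(c_i-g_i)\quad(i\in I),\qquad w=\proj\big(-(b+\bar g)/\lambda\big).
\end{equation}
This is an augmented Lagrangian step \cite{Roc} for minimizing $\frac1m\sum_{i\in I}f_i(w)+\ip bw+\frac\lambda2\|w\|^2$ over $\W$.

Algorithm~\ref{alg} solves such a problem, drops a random half of the examples, and corrects $b$ using the gradients it has just computed. It then repeats with weaker regularization. Since the classes are nested, we run it with $\alpha=1/2$ whenever $\alpha>1/2$. For $\alpha\le1/2$ and $n\ge16$, the parameters are
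\begin{equation}\label{eq:par}
L=\lceil\log_2n\rceil,\quad J=\Big\lfloor\frac s2\log_2n\Big\rfloor,\quad m_l=\frac n{2^l},\quad\lambda_l=\frac{2^{J-l}}{\sqrt n},\quad\mu_l=\frac L{\lambda_lm_l},\quad\nu_l=\frac1{n^2\lambda_l}.
\end{equation}

\begin{algorithm}[h]
\caption{Stable Halving}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Set:} $I_0=[n]$ and $b_0=0$
\FOR{$l=0$ to $J$}
\STATE $g^{l,L+1}=0$
\FOR{$t=L$ down to $0$}
\STATE $(w^{l,t},g^{l,t})\approx\mathrm{Step}(I_l,m_l,b_l,g^{l,t+1},2^t\lambda_l,\mu_l)$, computed by Lemma~\ref{lem:step} with tolerance $\nu_l$
\ENDFOR
\IF{$l<J$}
\STATE Draw independent uniform signs $(\sigma_i)_{i\in I_l}$
\STATE $I_{l+1}=\{i\in I_l:\sigma_i=-1\}$ and $b_{l+1}=b_l+\frac1{m_l}\sum_{i\in I_l}\sigma_ig_i^{l,0}$
\ENDIF
\ENDFOR
\STATE \textbf{return:} $w^{J,0}$ (stop and return $0$ as soon as some $|I_l|>2m_l$)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
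For every $\alpha\in(0,1]$ and every $d$, Algorithm~\ref{alg} is $O(\log^3(n)/\sqrt n)$-accurate, has UAS $O(\log^2(n)/\sqrt n)$, and makes $O\big((n^{\kappa(\alpha)}+n)\log^5n\big)$ queries.
\end{theorem}

\begin{remark}
The vector $b_l$ is a control variate, as in SVRG \cite{JZ}. The difficulty with ordinary control variates is that moving the anchor by $\delta$ can change every stored gradient by $\delta^\alpha$. We store the dual variables of \eqref{eq:step}, which depend on the inputs in a nonexpansive way. The inner loop moves the centers towards the gradients at the optimum, and this controls the bias caused by $\mu_l$.
\end{remark}

\subsubsection{A Lower Bound for All Algorithms}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha\in(0,1]$, and let $A\ge1$ be at most a fixed power of $\log n$. For all sufficiently large $n$ and all $d\ge n^{25}$, every algorithm that is $(A/\sqrt n)$-accurate and has UAS $A/\sqrt n$ on $\F_\alpha$ makes at least
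\[
\frac{c\,(n^{\kappa(\alpha)}+n)}{A^8\log^3n}
\]
queries in the worst case.
\end{theorem}

\begin{corollary}
The dimension-free gradient complexity of attaining excess risk and UAS $\tilde O(1/\sqrt n)$ on $\F_\alpha$ is $\tilde\Theta(n^{\kappa(\alpha)}+n)$. It is $\tilde O(n)$ if and only if $\alpha\ge(\sqrt{17}-1)/8$.
\end{corollary}

\begin{remark}
The losses that give the superlinear bound are nonnegative, as assumed in \cite{WLYZ}. The proof does not use the fact that the runs share their randomness. It therefore applies even if only the Wasserstein-1 distance between the laws of $\A(S)$ and $\A(S')$ is bounded. Theorem~\ref{thm:lower} is not a lower bound for differential privacy, which admits no nontrivial risk guarantee in such high dimension.
\end{remark}

\subsubsection{Stability in the Worst Case}
The notion used in \cite{WLYZ} is stronger than Definition~\ref{def:uas}: it bounds $\sup_{S\simeq S'}\|\A(S)-\A(S')\|$ with high probability. Theorem~\ref{thm:lower} applies to it whenever the failure probability is $O(1/\sqrt n)$. The SGD exponent can be improved for this notion as well.

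\begin{theorem}\label{thm:det}
There is a deterministic $(8/\sqrt n)$-accurate algorithm that satisfies $\sup_{S\simeq S'}\|\A(S)-\A(S')\|\le4/\sqrt n$ and makes $O\big((n^{\frac{2+\alpha}{1+3\alpha}}+n)\log n\big)$ queries.
\end{theorem}

\begin{remark}
For this stronger notion our bounds do not match when $0<\alpha<1/2$. In particular, we only locate its threshold for nearly linear complexity in the interval $[\alpha_*,1/2]$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
\subsection{Proofs on the Stable Algorithm}
We first show that a step is nonexpansive and inexpensive to compute. The solver is an inexact form of dual coordinate ascent \cite{SZ}.

\begin{lemma}\label{lem:step}
The system \eqref{eq:step} has a unique solution $(w,g)$. If $(w',g')$ is the solution for $(b',c')$, then
\begin{equation}\label{eq:nonexp}
\lambda\|w-w'\|^2+\mu\|g-g'\|_m^2\le\lambda^{-1}\|b-b'\|^2+\mu\|c-c'\|_m^2.
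\end{equation}
If $\lambda\mu m\ge4$ and all $\|c_i\|\le1$, then $|I|$ queries and $O(|I|\log(2+(1+\mu)/\nu))$ calls to Lemma~\ref{lem:prox} produce $\tilde w\in\W$ and $\tilde g$ with $\|\tilde g_i\|\le1$ and
\begin{equation}\label{eq:solve}
\E\big[\lambda\|\tilde w-w\|^2+\mu\|\tilde g-g\|_m^2\big]\le8\nu|I|/m .
\end{equation}
\end{lemma}
\begin{proof}
Let $r(u)=\max_{w\in\W}\{\ip uw-\frac\lambda2\|w\|^2\}$. This function is convex and $1$-Lipschitz, and $\nabla r(u)=\proj(u/\lambda)$ is $(1/\lambda)$-Lipschitz. Put $h_i(g_i)=f_i^*(g_i)+\frac\mu2\|g_i-c_i\|^2$. Then \eqref{eq:step} is the optimality condition of the strongly convex function
\[
\Phi(g)=\frac1m\sum_{i\in I}h_i(g_i)+r(-b-\bar g),
\]
which gives existence and uniqueness.

Write $\delta$ for the difference between two solutions. Monotonicity of $\nabla f_i$ gives $\ip{\delta g_i}{\delta w+\mu(\delta c_i-\delta g_i)}\ge0$, and the projection gives $\ip{\delta b+\delta\bar g+\lambda\delta w}{\delta w}\le0$. Hence
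\[
\lambda\|\delta w\|^2+\mu\|\delta g\|_m^2\le-\ip{\delta b}{\delta w}+\frac\mu m\sum_i\ip{\delta c_i}{\delta g_i},
\]
and Cauchy--Schwarz yields \eqref{eq:nonexp}.

The solver starts from $\tilde g_i=\nabla f_i(0)$. This minimizes $f_i^*$, so initially $\Phi-\min\Phi\le2(1+\mu)|I|/m$. Given $\tilde g$, set $\tilde w=\nabla r(-b-\bar{\tilde g})$, and let $\gamma_i$ be the suboptimality of $\tilde g_i$ for $h_i-\ip{\tilde w}\cdot$. Convexity of $r$ gives $\Phi(\tilde g)-\min\Phi\le\frac1m\sum_i\gamma_i$.

Pick $i\in I$ uniformly and replace $\tilde g_i$ by the slope from Lemma~\ref{lem:prox} at $y=\tilde w+\mu c_i$, whose suboptimality is at most $\nu$. By strong convexity, the squared change of $\tilde g_i$ is at most $4(\gamma_i+\nu)/\mu$. So $\Phi$ increases by at most
\[
\frac{\nu-\gamma_i}m+\frac{2(\gamma_i+\nu)}{\lambda\mu m^2}\le\frac{3\nu-\gamma_i}{2m}.
\]
Each update thus multiplies $\E\Phi-\min\Phi$ by at most $1-\frac1{2|I|}$ and adds at most $\frac{3\nu}{2m}$. After the stated number of updates it is at most $4\nu|I|/m$. Finally, strong convexity of the $h_i$ and smoothness of $r$ give $\Phi(\tilde g)-\min\Phi\ge\frac\mu2\|\tilde g-g\|_m^2+\frac\lambda2\|\tilde w-w\|^2$.
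\end{proof}

For the rest of this subsection, $\alpha\le1/2$, so $s\le2/3$. Write $\eps=n^{-1/2}$. From \eqref{eq:par},
\begin{equation}\label{eq:facts}
\eps\le\lambda_l\le1,\qquad\lambda_l^s\le2^{-l},\qquad m_l\ge\eps^{s-2},\qquad\mu_l\le L\lambda_l^{1-s}.
\end{equation}
The \emph{exact algorithm} is Algorithm~\ref{alg} with exact steps and without the stopping rule. Let $w^*$ minimize $\cR$ over $\W$, and put $g_i^*=\nabla f_i(w^*)$.

\begin{lemma}\label{lem:acc}
Let $S\sim\mathcal D^n$ and $P=2^{18}L^2$. At step $(l,t)$ of the exact algorithm, with $\lambda=2^t\lambda_l$ and $m=m_l$,
\begin{gather}
\E\|g-g^*\|_m^2\le P\lambda^s,\label{eq:dual}\\
\E\ip{\nabla\cR(w^*)}{w-w^*}+\E\frac1m\sum_{i\in I_l}\ip{g_i-g_i^*}{v_i-w^*}\le8LP\lambda.\label{eq:primal}
\end{gather}
All inner products in \eqref{eq:primal} are nonnegative.
\end{lemma}
\begin{proof}
Nonnegativity follows from the optimality of $w^*$ and monotonicity. Let $\zeta_l=b_l+\frac1{m_l}\sum_{i\in I_l}g_i^*-\nabla\cR(w^*)$. We prove the claims by induction, together with $n\E\|\zeta_l\|^2\le1+lP$. The latter holds for $l=0$, and it implies $\E\|\zeta_l\|\le LP\lambda$.

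The projection in \eqref{eq:step} gives $\ip{b_l+\bar g+\lambda w}{w-w^*}\le0$. Substitute $b_l+\bar g=\zeta_l+\nabla\cR(w^*)+\bar g-\bar g^*$, and use $\ip{g_i-g_i^*}{c_i-g_i}\le\|c_i-g_i^*\|^2$ and $\ip{w}{w^*-w}\le1$. The left side of \eqref{eq:primal} is then at most
\[
2\E\|\zeta_l\|+\lambda+\mu_l\E\|c-g^*\|_m^2 .
\]
Here $\E\|c-g^*\|_m^2\le P(2\lambda)^s$. This is \eqref{eq:dual} for the preceding step, and it is trivial for $t=L$, where $c=0$ and $\lambda\ge1$. By \eqref{eq:facts}, \eqref{eq:primal} follows.

Since $\E|I_l|=m$, the operation $\E\frac1m\sum_{i\in I_l}$ is an average. Lemma~\ref{lem:holder} and Jensen's inequality give $\E\|g-g^*\|_m^2\le16(8LP)^{2/3}\lambda^s=P\lambda^s$.

Finally, $\zeta_{l+1}-\zeta_l=\frac1{m_l}\sum_{i\in I_l}\sigma_i(g_i^{l,0}-g_i^*)$, and the signs are fresh. Therefore $\E\|\zeta_{l+1}\|^2\le\E\|\zeta_l\|^2+P\lambda_l^s/m_l\le\E\|\zeta_l\|^2+P/n$.
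\end{proof}

Next we track perturbations. Let $H=\max\{l:1\in I_l\}$. At step $(l,t)$, the vector $b_l+\bar g^{l,t}$ is a linear combination of dual variables. Let $\beta_{l,t}$ be the part of this combination that carries the index $1$. We write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

\begin{lemma}\label{lem:pert}
\textup{(a)} Run the exact algorithm with the same signs on two, possibly random, datasets that differ only in position $1$. Condition on $H$. If $\|\beta_{l,t}-\beta'_{l,t}\|_{L^2}\le2^{t/2}\phi$ for all $l,t$, then the outputs satisfy $\|w-w'\|_{L^2}\le CL\phi\sqrt n$.

\textup{(b)} On the same dataset and with the same signs, the outputs of the exact algorithm and of Algorithm~\ref{alg} without the stopping rule are within $CL/\sqrt n$ in $L^2$.
\end{lemma}
\begin{proof}
(a) Let $\delta g$ be the difference of the dual variables with indices other than $1$. Let $B_l$ be the $L^2$ norm of the contribution of those indices to $b_l-b_l'$, so that $B_0=0$. Fix $l$ and put
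\[
Q_t^2=\E\big[2^t\lambda_l\|\delta w^{l,t}\|^2+\mu_l\|\delta g^{l,t}\|_{m_l}^2\big],\qquad Q_{L+1}=0.
\]
Both runs solve \eqref{eq:step} on $I_l\setminus\{1\}$ with the same losses, once $\beta_{l,t}$ is included in the linear term. By \eqref{eq:nonexp},
\[
Q_t\le Q_{t+1}+(2^{-t/2}B_l+\phi)/\sqrt{\lambda_l},\qquad\text{and so}\qquad Q_0\le(4B_l+2L\phi)/\sqrt{\lambda_l}.
\]
The signs of the other indices are fresh, even given $H$. Since $\mu_lm_l=L/\lambda_l$,
\[
B_{l+1}^2=B_l^2+\E\|\delta g^{l,0}\|_{m_l}^2/m_l\le B_l^2+\lambda_lQ_0^2/L\le(1+32/L)B_l^2+8L\phi^2 .
\]
As $J\le L$, this gives $B_l\le CL\phi$ for all $l$. At $l=J$ we obtain $\|\delta w\|_{L^2}\le Q_0/\sqrt{\lambda_J}\le CL\phi\sqrt n$.

(b) Use the same argument with no index removed. By \eqref{eq:solve} and the triangle inequality, each inexact step adds at most $\sqrt{8\nu_l}\le3/(n\sqrt{\lambda_l})$ to $Q_t$. So the same recursion holds with $\phi=3/n$.
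\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The stopping event does not depend on the data, and its probability is at most $Le^{-m_J/3}$ with $m_J\ge n^{2/3}$. By Lemma~\ref{lem:pert}(b), it suffices to prove stability and accuracy for the exact algorithm.

\emph{Stability.} By symmetry, let $S$ and $S'$ differ in position $1$. We have $\|\beta_{l,t}\|\le\sum_{l'\le H}1/m_{l'}\le2^{H+1}/n$, and $\E2^H\le J+1$. Lemma~\ref{lem:pert}(a) with $\phi=2^{H+2}/n$ gives $\E\|w-w'\|\le CL^2/\sqrt n$.

\emph{Accuracy.} The excess risk is $\ip{\nabla\cR(w^*)}{w-w^*}+D_\cR(w,w^*)$. By \eqref{eq:primal}, the first term has mean at most $CL^3\eps$. For the second, let $S'$ be $S$ with $f_1$ resampled, let $w'$ be its output, and let $\E'$ denote expectation given $H=J$. The $L^2$ norms below refer to $\E'$.

The indices are exchangeable, and level $l$ does not depend on later signs. So for the quantities $X_i$ summed in Lemma~\ref{lem:acc} we have $\E'X_1=\E\frac1{m_l}\sum_{i\in I_l}X_i$. Given $H=J$, the identity $\frac1{m_l}-\sum_{l'<l}\frac1{m_{l'}}=\frac1n$ shows that
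\[
\beta_{l,t}=\frac{g_1^*}n+\frac{g_1^{l,t}-g_1^*}{m_l}-\sum_{l'<l}\frac{g_1^{l',0}-g_1^*}{m_{l'}}.
\]
By \eqref{eq:par} and \eqref{eq:facts}, $\lambda_l^{s/2}/m_l\le2^{-(J-l)(1-s/2)}\eps^{2-s/2}$. Hence \eqref{eq:dual} gives $\|\beta_{l,t}\|_{L^2}\le CL2^{t/2}\eps^{2-s/2}$, and the same holds for $\beta'_{l,t}$. Lemma~\ref{lem:pert}(a) yields $\|w-w'\|_{L^2}\le CL^2\eps^{1-s/2}$.

At the last step, $\|w-v_1\|_{L^2}=\mu_J\|c_1-g_1\|_{L^2}\le CL^2\eps^{1-s/2}$ by \eqref{eq:facts} and \eqref{eq:dual}. Thus $\|w'-v_1\|_{L^2}\le CL^2\eps^{1/(1+\alpha)}$. Now
\[
D_{f_1}(w',w^*)=D_{f_1}(v_1,w^*)+\ip{g_1-g_1^*}{w'-v_1}+D_{f_1}(w',v_1).
\]
Each term has $\E'$-mean at most $CL^3\eps$. For the first, use $D_{f_1}(v_1,w^*)\le\ip{g_1-g_1^*}{v_1-w^*}$ and \eqref{eq:primal}. For the second, use Cauchy--Schwarz and \eqref{eq:dual}. For the third, use Lemma~\ref{lem:holder} and $\alpha\le1/2$.

Under $\E'$, the point $w'$ is independent of $f_1$ and has the law of $w$. By exchangeability,
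\[
CL^3\eps\ge\E'D_{f_1}(w',w^*)=\E'D_\cR(w,w^*)=\E\Big[\frac{|I_J|}{m_J}D_\cR(w,w^*)\Big].
\]
Since $0\le D_\cR\le4$ on $\W$ and $\PP(|I_J|<m_J/2)\le e^{-m_J/8}$, we get $\E D_\cR(w,w^*)\le CL^3\eps$.

\emph{Queries.} Level $l$ makes $O(L^2m_l)$ calls to Lemma~\ref{lem:prox}. Since $m_l/\lambda_l\le2n^{(3-s)/2}$,
\[
m_l^{1+3\alpha}\,\frac{\mu_l^{1+\alpha}}{\nu_l^{1-\alpha}}=L^{1+\alpha}\Big(\frac{m_l}{\lambda_l}\Big)^{2\alpha}n^{2-2\alpha}\le2L^{1+\alpha}n^{2+\alpha-\alpha s}=2L^{1+\alpha}n^{(1+3\alpha)\kappa(\alpha)}.
\]
So level $l$ makes $O(L^3m_l+L^4n^{\kappa(\alpha)})$ queries. Summing over the levels finishes the proof.
\end{proof}

\subsection{Proofs on the Lower Bound}
Let $N$ be large. In this subsection, $o(\cdot)$ refers to $N\to\infty$, uniformly in the other parameters, and we redefine
\[
\eps=N^{-1/2},\quad L=\log N,\quad M=10L,\quad\tau=\eps^3/L^3,\quad\iota=N^{-10}.
\]
For positive integers $m,k$, put
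\[
\omega=\eps\sqrt m,\qquad h=(\tau/k)^{\frac\alpha{1+\alpha}},\qquad\mu=\frac\tau{100kh^2},\qquad\Delta_0=\frac h{\omega\sqrt k}.
\]

\begin{proposition}\label{prop}
There is a universal $c_0>0$ with the following property. Let $N$ be large, $d\ge N^{25}$, $m\le N^{1/(1+\alpha)}$, $k\ge L^2$, $N\le mk\le N^2$ and $\Delta_0\ge\eps$. If an algorithm on $n$ examples makes at most $c_0mk$ queries, is $c_0\eps$-accurate and has UAS $\Delta$, then $\Delta\ge c_0N\Delta_0/n$.
\end{proposition}

The hypotheses imply
\begin{equation}\label{eq:scales}
\eps\le h,\omega\le\eps^{\frac\alpha{1+\alpha}},\quad\frac{k\omega^2M\tau}{h^2}=\frac{M\tau}{\Delta_0^2}=o(\eps),\quad\mu\omega^2=o(\eps),\quad\mu\omega\le1,\quad\mu h\le\eps^2,\quad\frac\tau k\ge N^{-4}.
\end{equation}

Here is the plan. Examples come in $N$ types and $m$ blocks. To be accurate, the algorithm must move along a hidden direction $u_b$ in many blocks $b$. It sees $u_b$ only through noisy vectors $h\xi_j-\omega u_b$, so its output contains noise of norm at least of order $\Delta_0$. A noisy vector can be found only at a point that depends on many types, and it is labelled by a large set of them. Deleting one type therefore removes a constant fraction of the noise. Avoiding this in one block costs about $k$ queries.

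Directions indexed by subsets go back to \cite{Fel} and were used for oracle lower bounds in \cite{ACKL}. The division into blocks follows \cite{WS}. To prevent ties, which smoothing would let the algorithm exploit, we select labels by the Poisson functional representation \cite{LEG}.

\paragraph{The instance.} Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,0.01]$ and $1$ on $[0.02,\infty)$. Let $\chi(x)=\int_{-\infty}^x\varphi(y-0.01)\,dy$. Then $\chi$ is convex, nondecreasing and $1$-Lipschitz. It vanishes for $x\le0.02$, has slope one for $x\ge0.03$, and satisfies $x-0.03\le\chi(x)\le\max\{x,0\}$.

For each $b\in[m]$ and $K\subseteq[N]$, take an independent Poisson process of rate one on $(0,\infty)$. Its $q$-th arrival is indexed by $j=(b,K,q)$, and has time $t_j$ and \emph{label} $K_j=K$. The arrivals with $q\le k$ are the \emph{pieces} of block $b$. Independently, draw $\mathcal N(0,I_d/d)$ vectors $e_i$ for $i\in[N]$, $u_b$ for $b\in[m]$, and $\xi_j$ for every piece $j$.

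Let $x_i(w)=\sqrt N\ip{e_i}w$. Let $\pi_w$ be the law of a random subset of $[N]$ that contains each $i$ independently with probability $\frac12N^{-10(1-\varphi(x_i(w)))}$. The \emph{rank} of an arrival $j$ at $w$ is $r_j(w)=t_j/\pi_w(K_j)$. For a piece $j$ of block $b$, define
\[
\psi_j(w)=\max\{-M,-\log r_j(w)\},\qquad\Psi_j(w)=h\ip{\xi_j}w+\tau\psi_j(w),\qquad a_j=h\xi_j-\omega u_b .
\]
With maxima taken over the pieces of block $b$, set
\begin{gather*}
H_b=\env\big[\max_j\{\ip{a_j}\cdot+\tau\psi_j\}\big],\qquad\Gamma(w)=\frac1N\sum_{i=1}^N\chi(x_i(w)),\\
f_{i,b}(w)=-\ip{e_i}w+\eps\,\chi\big(\Gamma(w)-0.1+H_b(w)/\eps\big)+\frac\eps{200}\|w\|^2 .
\end{gather*}
Completing the square gives
\begin{equation}\label{eq:shift}
H_b(w)=-\omega\ip{u_b}w-\frac{\mu\omega^2}2\|u_b\|^2+\env\big[\max_j\Psi_j\big](w^+),\qquad w^+=w+\mu\omega u_b .
\end{equation}

Let $w^\circ=0.7\big(N^{-1/2}\sum_ie_i+m^{-1/2}\sum_bu_b\big)$. Let $\cE$ be the event that the Gram matrix of all the Gaussian vectors is entrywise within $\iota$ of the identity, and that $\psi_j(0),\psi_j(w^\circ)\le M$ for all $j$. There are $e^{O(N)}$ vectors, and at a fixed point the ranks in a block form a Poisson process of rate one. Hence $\PP(\cE)\ge1-N^{-8}$. On $\cE$, any family $V$ of at most $2N^2$ of the Gaussian vectors satisfies
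\begin{equation}\label{eq:bessel}
\sum_{v\in V}\ip vw^2\le2\|w\|^2\qquad\text{for all }w.
\end{equation}

\begin{lemma}\label{lem:reg}
On $\cE$, every $\Psi_j$ is $3h$-Lipschitz and $o(\eps)$-weakly convex, and $|\Psi_j(w^+)-\Psi_j(w)|\le2\iota$ for all $w$. There are a universal $c_1>0$ and nonnegative $\ell_{i,b}\in\F_\alpha$ that equal $c_1f_{i,b}$ plus a constant on $\W$. A query to $\ell_{i,b}$ at $w$ can be answered by one query to $f_{i,b}$ at $w$ if $\|w\|\le3$, and without knowing the instance otherwise.
\end{lemma}
\begin{proof}
The function $\log\pi_w(K)$ is a sum of $N$ functions of the single variables $x_i(w)$. Each has first derivative $O(L)$ and second derivative $O(L^2)$. By \eqref{eq:bessel}, its gradient has norm $O(LN)$ and its Hessian has norm $O(L^2N)$. Since $\tau N=\eps/L^3$, the function $\tau\psi_j$ is $o(\eps)$-Lipschitz and $o(\eps)$-weakly convex. Passing from $w$ to $w^+$ changes $\ip{\xi_j}w$ and each $\ip{e_i}w$ by at most $\iota$. It therefore changes $\Psi_j$ by at most $h\iota+C\tau LN^{3/2}\iota\le2\iota$.

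By Lemma~\ref{lem:env} and \eqref{eq:shift}, $V=\eps\Gamma+H_b$ is $o(\eps)$-weakly convex. Composition with a convex, nondecreasing, $1$-Lipschitz function preserves this property. So $f_{i,b}$ is convex.

Let $G=\eps^{\alpha/(1+\alpha)}$. The gradient and Hessian of $\Gamma$ are $O(1)$, so $\|\nabla V\|\le CG$. Between two points at distance $\delta$, the gradient of $H_b$ changes by at most
\[
\min\{6h,\delta/\mu\}\le6h^{1-\alpha}\mu^{-\alpha}\delta^\alpha=6\cdot100^\alpha\delta^\alpha .
\]
The factor $\chi'(V/\eps-0.1)$ changes by at most $\min\{1,CG\delta/\eps\}\le C(G\delta/\eps)^\alpha$, and $G^{1+\alpha}=\eps^\alpha$. Thus, on the ball of radius $4$, $\nabla f_{i,b}$ is bounded and $\alpha$-H\"older with universal constants. Also $f_{i,b}(0)=0$, so $f_{i,b}$ is bounded there.

It remains to make distant queries uninformative, as in \cite{DG}. Let $Q(w)=C_1(\sqrt{1+\|w\|^2}-2)$. Choose the universal constant $C_1$ so that $f_{i,b}-Q\ge1$ on $\W$ and $f_{i,b}-Q\le-1$ for $3\le\|w\|\le4$. Define $\ell_{i,b}=c_1(C_1+Q+\chi(f_{i,b}-Q))$ for $\|w\|\le4$, and $\ell_{i,b}=c_1(C_1+Q)$ for $\|w\|\ge3$. The map $(x,y)\mapsto y+\chi(x-y)$ is convex and nondecreasing in both arguments. So $\ell_{i,b}$ is locally convex, and hence convex. Its gradient is bounded and $\alpha$-H\"older, and it belongs to $\F_\alpha$ for small $c_1$.
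\end{proof}

Let $\mathcal D$ be uniform on the $\ell_{i,b}$, and call $i$ the \emph{type} of $\ell_{i,b}$. We consider datasets made of these losses and of the zero loss, with the pairs $(i,b)$ chosen independently of the instance. By Lemma~\ref{lem:reg}, we may assume that the algorithm queries the $f_{i,b}$ at points of norm at most $3$.

\paragraph{A simulated oracle.} The simulation maintains a set $Z$ of revealed types, a set $P_b$ of marked arrivals in each block, and a set $X$ of \emph{exhausted} blocks. All start empty. A hat on a function means that $x_i$ is replaced by $0$ for $i\notin Z$. A query to $f_{i,b}$ at $w$ is handled as follows.
\begin{enumerate}
\item Add $i$ to $Z$ and reveal $e_i$. Call the query \emph{open} if $\hat x_{i'}(w)\ge0.02$ for at least $10^{-4}N$ types $i'$.
\item If the query is open and $b\notin X$, let $r$ be the least rank $\hat r_j(w)$ of an unmarked arrival of block $b$. Mark all arrivals of this block with rank at most $(1+1/k)r$. If now $|P_b|>k$, add $b$ to $X$ and reveal all vectors and times of the block. Otherwise reveal $a_j$ and $t_j$ for the newly marked arrivals. These are pieces, because arrivals with the same label are marked in order.
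\item Answer with the value and gradient of $\hat f_{i,b}$. If $b\notin X$, the maximum in $\hat H_b$ is restricted to $P_b$, and the middle term of $\hat f_{i,b}$ is zero when $P_b$ is empty.
\end{enumerate}
The answers depend only on revealed objects. Let $c_2=10^{-4}/4$, and let $\cG$ be the intersection of $\cE$ with the following events.
\begin{itemize}
\item[(G1)] For each query point or output $w$, with the sets as they stand just before $w$ is submitted,
\[
|\ip{e_i}w|\le\iota,\qquad|\ip{\xi_j}w|\le\iota,\qquad\Big|h\ip{u_b}w+\omega\sum_{j'\in P_b}\ip{\xi_{j'}}w\Big|\le\iota
\]
for all $i\notin Z$, all $b\notin X$, and all unmarked pieces $j$ of such blocks.
\item[(G2)] At each query to a block $b\notin X$, its unmarked arrivals have rank $\hat r_j(w)\ge e^{-M}$. If the query is open, then $r\le9k$, and every newly marked arrival has $K_j\subseteq Z$ and $|K_j|\ge c_2N$.
\item[(G3)] At the end, $|X|\le20c_0m$.
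\end{itemize}

\begin{lemma}\label{lem:good}
If the algorithm makes at most $c_0mk$ queries, then $\PP(\cG)\ge1-N^{-2}$ in the simulation.
\end{lemma}
\begin{proof}
For (G1), condition on the arrival times, the pairs $(i,b)$ in the dataset, and the algorithm's randomness. Fix a history of the sets $Z,P_b,X$. Whether this history occurs, and the next point $w$ if it does, are functions of the vectors that it reveals. The vectors $e_i$, $\xi_j$ and $hu_b+\omega\sum_{j'\in P_b}\xi_{j'}$ in (G1) are jointly Gaussian with the revealed vectors and uncorrelated with them. For the last one, the covariance with $a_{j'}$ is proportional to $-h\omega+\omega h=0$. So each quantity in (G1) is conditionally a centered Gaussian of variance at most $18N^2/d$. It exceeds $\iota$ in absolute value with probability at most $2e^{-N^3/36}$, and there are $e^{O(N)}$ such quantities.

For (G2) and (G3), condition on the Gaussian vectors instead of the arrival times. In a block that is not exhausted, the process with label $K$ has been explored on an interval $[0,y_K]$. Given the past, the arrivals beyond these intervals form independent Poisson processes. Hence, for any family $\mathcal K$ of labels determined by the past and the current query,
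\[
\PP\big(\text{some unmarked $j$ has $K_j\in\mathcal K$ and }\hat r_j(w)\le x\ \big|\ \text{past}\big)\le x\,\hat\pi_w(\mathcal K).
\]
Apply this first with $x=e^{-M}$ and all labels. At open queries, apply it also with $x=18k$ and the labels that violate (G2). These have mass at most $N^{-9}+e^{-cN}$, by a union bound and a Chernoff bound. Over at most $N^2$ queries, the total probability is $O(N^{-5})$.

It remains to bound $r$ and the number of marks. Let $Y=\sum_Ky_K$. At an open query, the length explored up to the first new arrival is $\theta=\sum_K(r\hat\pi_w(K)-y_K)_+$. Given the past, it is a standard exponential variable, and $r\le Y+\theta$. Raising the threshold to $(1+1/k)r$ explores further length at most $r/k$. So the new value of $Y$ is at most $(1+1/k)(Y+\theta)$.

A block is exhausted after at most $k+1$ open queries. Thus every value of $r$ in it is at most $e$ times a sum of $k+1$ independent standard exponentials. This is at most $9k$ in all blocks, except with probability $me^{-ck}=o(N^{-2})$. When $r\le9k$, the number of new marks is conditionally dominated by $1+\mathrm{Poisson}(9)$. The total is then at most $20c_0mk$, except with probability $e^{-cc_0N}$. Each exhausted block has more than $k$ marks, which gives (G3).
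\end{proof}

The next lemma is the central step. In particular, it shows that the algorithm cannot use the vectors $a_j$ that it has already seen to find new pieces at a point that is not open.

\begin{lemma}\label{lem:agree}
On $\cG$, every simulated answer is the true answer.
\end{lemma}
\begin{proof}
Consider a query to $f_{i,b}$ at $w$, after steps 1 and 2. Let $B$ be the ball of radius $4\mu h$ about $w^+$. By (G1) and \eqref{eq:scales}, every $i'\notin Z$ has $|x_{i'}|=o(1)$ near $w$ and on $B$. So $\hat\Gamma=\Gamma$ near $w$, and $\hat\psi_j=\psi_j$ at $w$ and on $B$.

The identity \eqref{eq:shift} and the Lipschitz bound $3h$ also hold for the hatted functions. By Lemma~\ref{lem:env}, $H_b$ and $\hat H_b$ agree near $w$ whenever their maxima of the $\Psi_j$ agree on $B$. This settles the case $b\in X$. Now let $b\notin X$. For $y\in B$, Lemma~\ref{lem:reg} gives
\[
|\Psi_j(y)-\Psi_j(w)|\le12\mu h^2+2\iota\le\tau/(8k).
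\]
So the answer is correct if, at $w$, some marked piece exceeds all unmarked pieces by $\tau/(2k)$.

\emph{The query is open.} Let $j_0$ be the newly marked piece of rank $r$. Every unmarked piece $j$ has rank above $(1+1/k)r$, and $(1+1/k)r\le18k\le e^M$. The second bound of (G1) applies to both $j_0$ and $j$. Hence $\Psi_{j_0}(w)-\Psi_j(w)\ge\tau\log(1+1/k)-2\iota\ge\tau/(2k)$.

\emph{The query is not open.} By (G1) and (G2), unmarked pieces have $\Psi_j(w)\le M\tau+\iota$. We are done if some marked piece has $\Psi_j(w)\ge2M\tau$. Otherwise $h\ip{\xi_j}w\le3M\tau$ for all $j\in P_b$, because $\psi_j\ge-M$. The third bound of (G1) then gives
\[
-\omega\ip{u_b}w\le3k\omega^2M\tau/h^2+\omega\iota/h=o(\eps).
\]
By \eqref{eq:shift}, both $H_b(w)$ and $\hat H_b(w)$ are at most $o(\eps)$. Fewer than $10^{-4}N$ types contribute to $\Gamma(w)$, so Cauchy--Schwarz and \eqref{eq:bessel} give $\Gamma(w)\le0.01\cdot3\sqrt2<0.05$. The argument of $\chi$ is therefore negative, and the middle terms of $f_{i,b}$ and $\hat f_{i,b}$ both vanish near $w$.
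\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $S\sim\mathcal D^n$, and let $S^i$ be $S$ with every example of type $i$ replaced by the zero loss. Run the simulation on each of these datasets, with the same instance. Write $w,X,P_b,\cG$ for the output, final sets and good event on $S$, and $w^i,X^i,\cG^i$ for those on $S^i$. By Lemmas~\ref{lem:good} and~\ref{lem:agree}, the event $\cG^*=\cG\cap\bigcap_i\cG^i$ has probability $1-o(1)$, and on it all these outputs are the true outputs.

\emph{Step 1: accuracy forces a large component along the $u_b$.} Let $F$ be the average of the $f_{i,b}$. Put
\[
U_b=\sqrt m\,|\ip{u_b}w|,\qquad\bar U=\frac1m\sum_{b\notin X}U_b,\qquad\bar x=\frac1N\sum_ix_i(w).
\]
On $\cG$ we have $\frac1m\sum_bU_b^2\le2$, $|\bar x|\le\sqrt2$ and $\Gamma(w)\ge\bar x-0.03$. Each block $b\notin X$ has an unmarked piece. So (G1), \eqref{eq:shift} and Lemma~\ref{lem:env} give $H_b(w)/\eps\ge-U_b-o(1)$. Use $\chi(x)\ge x-0.03$ for these blocks and $\chi\ge0$ for the others. For small $c_0$, (G3) yields
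\[
F(w)/\eps\ge-0.16-\bar U-\sqrt2\,|X|/m-o(1)\ge-0.18-\bar U.
\]
The point $w^\circ$ lies in $\W$. It satisfies $x_i(w^\circ)=0.7+o(1)$, $\Gamma(w^\circ)\le0.7+o(1)$ and $H_b(w^\circ)/\eps\le-0.7+o(1)$. All middle terms vanish there, so $F(w^\circ)/\eps\le-0.69$. The excess risk on $\cG$ is thus at least $c_1\eps(0.5-\bar U)$. Apply the accuracy guarantee to each instance in $\cE$. If $c_0\le c_1/10$, we obtain
\begin{equation}\label{eq:Ubar}
\E[\mathbf 1_{\cG^*}\bar U]\ge1/3 .
\end{equation}

\emph{Step 2: this component carries labelled noise.} Work on $\cG^*$. For $b\notin X$, let $W_b=\sum_{j\in P_b}\ip{\xi_j}w^2$, and let $W_{b,i}$ be the same sum restricted to pieces with $i\in K_j$. By (G1), Cauchy--Schwarz and $|P_b|\le k$,
\[
\sqrt{mW_b}\ge\Delta_0U_b-\sqrt N\iota .
\]
Let $\theta_{b,i}=W_{b,i}/W_b\in[0,1]$, with $\theta_{b,i}=1$ if $W_b=0$. Then
\begin{equation}\label{eq:theta}
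\sqrt{mW_{b,i}}\ge\Delta_0\theta_{b,i}U_b-\sqrt N\iota,\qquad\frac1N\sum_i\theta_{b,i}\ge c_2,
\end{equation}
where the second inequality uses $|K_j|\ge c_2N$.

\emph{Step 3: deleting a type removes its noise.} The run on $S^i$ never reveals type $i$. By (G2), it marks no arrival whose label contains $i$. By (G1), $|\ip{\xi_j}{w^i}|\le\iota$ for every such piece in a block outside $X^i$. Apply \eqref{eq:bessel} to $w-w^i$ and the at most $N^2$ pieces $j\in P_b$ with $b\notin X\cup X^i$ and $i\in K_j$. This gives
\begin{align*}
\sqrt2\,\|w-w^i\|&\ge\Big(\sum_{b\notin X\cup X^i}W_{b,i}\Big)^{1/2}-N\iota\ \ge\ \frac1m\sum_{b\notin X\cup X^i}\sqrt{mW_{b,i}}-N\iota\\
&\ge\Delta_0\Big(\frac1m\sum_{b\notin X}\theta_{b,i}U_b-\sqrt{2|X^i|/m}\Big)-2N\iota .
\end{align*}
Average over $i$ and use \eqref{eq:theta}, (G3) and \eqref{eq:Ubar}. For small $c_0$,
\[
\E\Big[\mathbf 1_{\cG^*}\frac1N\sum_i\|w-w^i\|\Big]\ge\frac{\Delta_0}{\sqrt2}\Big(\frac{c_2}3-\sqrt{40c_0}-o(1)\Big)\ge c_0\Delta_0 .
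\]
On the other hand, fix an instance in $\cE$ and a dataset $S$ with $n_i$ examples of type $i$. UAS and the triangle inequality give $\E\|\A(S)-\A(S^i)\|\le n_i\Delta$. Since $\sum_in_i=n$, the left side above is at most $n\Delta/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An algorithm that makes $T$ queries sees at most $T$ examples. The classical statistical lower bound for linear losses \cite{NY} therefore gives $T\ge cn/A^2$. This settles the case $\alpha\ge\alpha_*$.

Let $\alpha<\alpha_*$, so that $1<\kappa(\alpha)<2$. Set
\[
N=\Big\lfloor\frac{c_0^2n}{A^2}\Big\rfloor,\qquad B=\frac{2n}N,\qquad m=\lfloor N^{1-s/2}\rfloor,\qquad k=\Big\lfloor\Big(\frac{N^{1-s}}{L^3B^2}\Big)^{\frac1{1+s}}\Big\rfloor .
\]
Then $A/\sqrt n\le c_0\eps$, and
\[
\Delta_0^2=\frac{(\tau/k)^sN}{mk}\ge\frac1{N^sL^3k^{1+s}}\ge B^2\eps^2 .
\]
We have $cN^{\kappa(\alpha)}/(L^3B^2)\le mk\le N^{\kappa(\alpha)}$, so the hypotheses of Proposition~\ref{prop} hold for large $n$. If $T\le c_0mk$, the proposition gives $A/\sqrt n\ge c_0NB\eps/n=2c_0\eps$, a contradiction. Hence $T>c_0mk\ge cn^{\kappa(\alpha)}/(A^8\log^3n)$.
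\end{proof}

\subsection{Proof on Stability in the Worst Case}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\eta=n^{-1/2}$, $\nu=\eta^3$ and $w_1=0$. For $t=1,\dots,n$, apply Lemma~\ref{lem:prox} to $f_t$ with $y=w_t$ and $\mu=\eta$, obtaining $v_t$ and $g_t$. Put $u_t=w_t-\eta g_t$ and $w_{t+1}=\proj(u_t)$. Return the average of $w_1,\dots,w_n$. Each call makes $O((1+n^{\frac{1-2\alpha}{1+3\alpha}})\log n)$ queries, which gives the stated total. By \eqref{eq:prox},
\begin{equation}\label{eq:epssub}
f_t(x)\ge f_t(v_t)+\ip{g_t}{x-v_t}-\nu\quad\text{for all }x,\qquad\|v_t-u_t\|^2\le2\eta\nu .
\end{equation}

Two runs on neighboring datasets agree until they reach the differing example, which separates them by at most $2\eta$. At every later step, \eqref{eq:epssub} gives $\ip{\delta g}{\delta v}\ge-2\nu$. Therefore
\[
\|\delta u\|^2=\|\delta w\|^2-2\eta\ip{\delta g}{\delta u}-\eta^2\|\delta g\|^2\le\|\delta w\|^2+4\eta\nu+\|\delta u-\delta v\|^2\le\|\delta w\|^2+12\eta\nu .
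\]
The squared distance between the runs never exceeds $4\eta^2+12n\eta^4=16/n$.

Next, $\|v_t-w_t\|\le3\eta$, so \eqref{eq:epssub} gives $f_t(w_t)-f_t(w^*)\le\ip{g_t}{w_t-w^*}+7\eta$. Telescoping $\|w_t-w^*\|^2$ gives $\sum_t\ip{g_t}{w_t-w^*}\le\frac1{2\eta}+\frac{n\eta}2=\sqrt n$. Since $w_t$ is independent of $f_t$, the expected excess risk of the average is at most $8/\sqrt n$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For $\alpha$-H\"older smooth convex losses, optimal excess risk together with optimal expected UAS costs $\tilde\Theta(n^{\kappa(\alpha)}+n)$ gradients. Up to logarithmic factors, stability adds no cost when $\alpha\ge(\sqrt{17}-1)/8$. Below this value it adds a polynomial factor for every algorithm.

Three questions remain open. The first is the exact exponent for high-probability or worst-case UAS when $0<\alpha<1/2$, which lies between those of Theorems~\ref{thm:lower} and~\ref{thm:det}. The second is the complexity when only the expected loss, rather than the argument, must be stable. The third is the smallest dimension in which the lower bound holds; we have not tried to optimize the condition $d\ge n^{25}$.

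\begin{thebibliography}{99}\small
\bibitem{Ahn} K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, and G.~I. Shamir. Reproducibility in optimization: Theoretical framework and limits. In \emph{NeurIPS}, 2022.
\bibitem{ACKL} I.~Amir, Y.~Carmon, T.~Koren, and R.~Livni. Never go full batch (in stochastic convex optimization). In \emph{NeurIPS}, 2021.
\bibitem{AK} A.~Attia and T.~Koren. Uniform stability for first-order empirical risk minimization. In \emph{COLT}, 2022.
\bibitem{BFGT} R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{CJY} Y.~Chen, C.~Jin, and B.~Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. In \emph{COLT}, 2019.
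\bibitem{Fel} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.
\bibitem{FKT} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020.
\bibitem{HRS} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.
\bibitem{LY} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem{LEG} C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory}, 64(11):6967--6978, 2018.
\bibitem{LLNT} T.~Liu, G.~Lugosi, G.~Neu, and D.~Tao. Algorithmic stability and hypothesis complexity. In \emph{ICML}, 2017.
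\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Y.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 152:381--404, 2015.
\bibitem{Roc} R.~T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1(2):97--116, 1976.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11:2635--2670, 2010.
\bibitem{SZ} S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{JMLR}, 14:567--599, 2013.
\bibitem{VMR} S.~Vary, D.~Mart\'inez-Rubio, and P.~Rebeschini. Black-box uniform stability for non-Euclidean empirical risk minimization. arXiv:2412.15956, 2024.
\bibitem{WLYZ} P.~Wang, Y.~Lei, Y.~Ying, and H.~Zhang. Differentially private SGD with non-smooth losses. arXiv:2101.08925, 2021.
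\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{Wu} X.~Wu, F.~Li, A.~Kumar, K.~Chaudhuri, S.~Jha, and J.~Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. In \emph{SIGMOD}, 2017.
\end{thebibliography}

\section*{Appendix: Proofs of Lemmas~\ref{lem:holder}--\ref{lem:prox}}
\begin{proof}[Proof of Lemma~\ref{lem:holder}]
The first bound follows by integrating the gradient along a segment. For the second, let $G=\|\nabla f(v)-\nabla f(w)\|$. Move from $v$ a distance $r=(G/4)^{1/\alpha}$ against the gradient of the nonnegative function $D_f(\cdot,w)$. This gives
\[
0\le D_f(v,w)-rG+2r^{1+\alpha}=D_f(v,w)-rG/2,
\]
and hence $G^2\le16D_f(v,w)^s$. Finally, $D_f(v,w)\le\ip{\nabla f(v)-\nabla f(w)}{v-w}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
The quadratic form $\|y-w\|^2/(2\mu)+\rho\|w\|^2-\frac\rho2\|y\|^2$ is positive semidefinite in $(y,w)$. So $\env\Psi+\rho\|\cdot\|^2$ is a partial minimum of a jointly convex function, and is convex. Also $\env\Psi-\|\cdot\|^2/(2\mu)$ is a minimum of affine functions, and is concave. Since $2\rho\le1/\mu$, these two facts give a $(1/\mu)$-Lipschitz gradient. The envelope is a minimum of shifted translates of $\Psi$, so it is $G$-Lipschitz. At the minimizer $y$, the vector $(w-y)/\mu$ is a subgradient of $\Psi$, so $\|w-y\|\le\mu G$. The bounds on the value follow by taking $y=w$ and from $\Psi(y)\ge\Psi(w)-G\|y-w\|$.
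\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
Set
\[
\theta=\min\Big\{\frac12,\Big(\frac{\nu^{1-\alpha}}{(32\mu)^{1+\alpha}}\Big)^{\frac1{1+3\alpha}}\Big\},\qquad\delta=\frac{\theta\nu}2,\qquad\beta=4(2/\delta)^{\frac{1-\alpha}{1+\alpha}}.
\]
Then $2r^{1+\alpha}\le\delta+\beta r^2/2$ for all $r\ge0$, and $\beta\theta^2\le1/(2\mu)\le(1-\theta)/\mu$.

Let $q=\|\cdot-y\|^2/(2\mu)$, and let $T_x$ be the tangent of $f$ at $x$. Start from $v_0=y$ and $\underline f_0=T_y$. Writing $z_t$ for the minimizer of $\underline f_t+q$, iterate
\[
x=(1-\theta)v_t+\theta z_t,\qquad\underline f_{t+1}=(1-\theta)\underline f_t+\theta T_x,\qquad v_{t+1}=(1-\theta)v_t+\theta z_{t+1}.
\]
Since $v_{t+1}-x=\theta(z_{t+1}-z_t)$, Lemma~\ref{lem:holder} and convexity give
\begin{align*}
(f+q)(v_{t+1})&\le(1-\theta)(f+q)(v_t)+\theta(T_x+q)(z_{t+1})+\tfrac{\beta\theta^2}2\|z_{t+1}-z_t\|^2+\delta,\\
\min(\underline f_{t+1}+q)&=(1-\theta)\min(\underline f_t+q)+\theta(T_x+q)(z_{t+1})+\tfrac{1-\theta}{2\mu}\|z_{t+1}-z_t\|^2 .
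\end{align*}
The gap $\gamma_t=(f+q)(v_t)-\min(\underline f_t+q)$ therefore satisfies $\gamma_{t+1}\le(1-\theta)\gamma_t+\delta$, with $\gamma_0\le\mu/2$. It is at most $\nu$ after $O(\theta^{-1}\log(2+\mu/\nu))$ steps. If $g$ is the slope of $\underline f_t$, then $z_t=y-\mu g$, and $\gamma_t$ equals the left side of \eqref{eq:prox}.

For the last claim, put $\Lambda(g')=f^*(g')-\ip y{g'}+\frac\mu2\|g'\|^2$, so that $-\Lambda(g')=\min_u\{\ip{g'}u-f^*(g')+q(u)\}$. This is at most $(f+q)(v_t)$ for every $g'$. For $g'=g$ it is at least $\min(\underline f_t+q)$, because $\underline f_t\le\ip g\cdot-f^*(g)$. Hence $\Lambda(g)\le\min\Lambda+\nu$.
\end{proof}
\end{document}
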